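# The infrared detection threshold for nearly continuous positive spectra: Gaussian matricial data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the field theoretical approach to signal detection of Lahoche, Ousmane Samary and Tamaazousti, the spectrum of a covariance matrix drives a renormalization group flow. The dimensionless flow over the $n$ lowest momenta depends only on their ratios. We determine what these ratios can detect, for real Gaussian data with $N$ variables and $P$ samples, $N/P$ staying in a compact subset of $(0,1)$. Let $N^\epsilon\le n\le c_0N$ and $k=(n/N)^{1/3}$, where $c_0$ is a small constant. For $R\le c_0N$ spikes of uniformly subcritical strength $\theta$, no test based on the ratios beats chance if $R\theta^3k^5\to0$. A test using three momenta succeeds if $R\theta^3k^5\ge N^\epsilon$. When the mass is also observed, the same holds with $R\theta^2k^3$. The lower bound extends to every well-conditioned population with a regular upper edge. It implies that the ratios of the first $o(N^{2/5})$ momenta are jointly universal in total variation, and the exponent $2/5$ is optimal.

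**Key words:** Renormalization group, signal detection, principal component analysis, edge universality, total variation.

## I. Introduction

The renormalization group (RG) explains why different microscopic systems look alike at large distances. In the language of information theory, a perturbation is irrelevant when an observer confined to the infrared (IR) loses the ability to notice it [1]. Bradde and Bialek [2] brought the RG to data analysis, with the large eigenvalues of a covariance matrix in the role of IR modes. For signal detection this creates a difficulty, since the mechanism that makes the IR universal also erases the signal.

Principal component analysis finds a spike once it passes the Baik–Ben Arous–Péché (BBP) transition and produces an outlier [3]. Lahoche, Ousmane Samary and Tamaazousti [4] considered instead many spikes that merge with the Marchenko–Pastur (MP) bulk. They used the spectrum as the momentum distribution of a field theory and followed its flow toward the IR. Their simulations show that a signal shrinks the region where the symmetry is restored, and suggest an intrinsic detection threshold. Later works [5, 6] use the canonical dimensions directly, and report numerical limits of detection well below the BBP value. To our knowledge, neither a lower bound nor a scaling law for these thresholds has been proved.

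This paper asks how weak a signal can be detected by *any* procedure with the same input as the dimensionless IR flow. Take Gaussian data with $N$ variables and proportionally more samples, containing $R\le c_0N$ uniformly subcritical spikes of strength $\theta$. Keep $n=Nk^3$ modes, with $N^\epsilon\le n\le c_0N$, so that $k$ is the order of the momentum cut-off. We prove the following.

| Observation | No test beats chance if | An explicit test succeeds if |
|---|---|---|
| Ratios of the $n$ momenta | $R\theta^3k^5\to0$ | $R\theta^3k^5\ge N^\epsilon$ |
| The $n$ momenta in units of the mass | $R\theta^2k^3\to0$ | $R\theta^2k^3\ge N^\epsilon$ |

Thus detection far below the BBP value is possible. But no change of regulator, truncation or order parameter can overcome the first lower bound.

Tests that use the whole sample are well understood [7–9]. For known noise variance, their minimax boundary is at Frobenius norm of order one [8], which corresponds to $R\theta^2\asymp1$. Our lower bounds concern signals that may be polynomially stronger, so they cannot come from the likelihood ratio of the full sample.

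The closest results concern edge universality. For general populations, this is known for a fixed number of eigenvalues in the sense of weak convergence [10–13]. It underlies Onatski's use of gap ratios to remove location and scale [14]. For $\beta$-ensembles, Bourgade, Erdős and Yau [15] treat a fixed number of particles chosen among the first $N^a$, $a<2/5$. Their exponent comes from the same comparison between classical locations and level spacings as ours. For weakly coupled matrix models, Figalli and Guionnet [17] construct approximate transport maps and compare Lipschitz observables of a growing number of edge eigenvalues. Here we control all bounded observables of the ratios of $o(N^{2/5})$ momenta, without assuming that the population is close to the identity, and we obtain the dependence on the signal.

The idea of transporting eigenvalues comes from [16, 17], and the use of Schwinger–Dyson equations for words in orthogonal integrals from [18]. The main new step is to integrate only over rotations within the IR eigenspace. That integral is weakly coupled even when the signal is not small.

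Section II sets up the model and states the results. Section III proves them, with two lemmas deferred to the appendices. Section IV discusses their scope.

## II. The infrared flow as a statistical experiment

### A. The model

Fix $\kappa>0$ and assume $\kappa\le q:=N/P\le1-\kappa$. The sample covariance matrix is
$$\mathcal C=P^{-1}\Sigma^{1/2}ZZ^T\Sigma^{1/2},$$
where $Z$ is an $N\times P$ matrix of independent standard real Gaussians. Its eigenvalues are $\lambda_1>\dots>\lambda_N$, with orthonormal eigenvectors $u_i$ whose signs are chosen at random. Pure noise corresponds to $\Sigma=I$, and we write $\Sigma=I+S$. Adding $R$ orthogonal spikes with independent Gaussian amplitudes of variance $\theta$ makes $S$ equal to $\theta$ times a projection of rank $R$.

Let $A=\Sigma^{-1}$ have eigenvalues $a_1\le\dots\le a_N$, and set
$$x(\zeta)=\frac1\zeta+\frac1P\sum_\mu\frac1{a_\mu-\zeta}.$$
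This function has a unique critical point $\zeta_*$ in $(0,a_1)$, determined by
$$\frac1P\sum_\mu\frac{\zeta_*^2}{(a_\mu-\zeta_*)^2}=1.\tag{1}$$
The upper edge of the deformed MP law is $x_+=x(\zeta_*)$.

**Definition 1.** The population $\Sigma$ is *$\kappa$-regular* if $\kappa I\le\Sigma\le\kappa^{-1}I$ and $a_1-\zeta_*\ge\kappa$.

The last inequality is El Karoui's condition [10]. By (1), increasing eigenvalues of $\Sigma$ decreases $\zeta_*$, and $\zeta_*=1/(1+\sqrt q)$ for pure noise. Hence every signal with $0\le S\le(1-\kappa)\sqrt q\,I$ gives a $\kappa'$-regular population, whatever its rank, with $\kappa'$ depending only on $\kappa$. We call such signals *uniformly subcritical*, $\sqrt q$ being the BBP value.

### B. What the flow reads in the spectrum

As in [4], the mass and the momenta are
$$m^2=\lambda_1^{-1},\qquad p_i^2=\lambda_i^{-1}-\lambda_1^{-1}.$$
We consider the two observations
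$$\mathbf s_n=(p_i^2/p_n^2)_{i\le n},\qquad \mathbf r_n=(\lambda_i/\lambda_1)_{i\le n}.$$
The second is equivalent to $(p_i^2/m^2)_{i\le n}$. It determines every function of $\lambda_1,\dots,\lambda_n$ that is unchanged by a rescaling of the data.

To see the role of $\mathbf s_n$, let $L(p)$ be the smoothed number of momenta below $p$. Put $t=\ln p$ and $\tau=\ln L$ as in [5], and let primes denote $d/d\tau$. The data enter the dimensionless flow equations of [4] only through $t'$ and the canonical dimensions. Substituting the momentum density $\rho\propto L/(p^2t')$ in their definitions gives
$$\dim_\tau(u_2)=2t',\qquad \dim_\tau(u_4)=4t'-1-t''/t',$$
and the higher dimensions are linear combinations of these. All are unchanged when the momenta are multiplied by a constant.

Now start the flow at the $n$-th mode, with prescribed dimensionless couplings. Suppose the smoothing uses only the first $n$ momenta and commutes with their rescaling. Then every trajectory is a function of $\mathbf s_n$, and so is the region of initial couplings where the symmetry is restored.

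### C. Detection thresholds

For an observation $\mathbf o$, let $d_\Sigma(\mathbf o)$ be the total variation distance between its laws under $\Sigma$ and under pure noise. The two error probabilities of any test based on $\mathbf o$ sum to at least $1-d_\Sigma(\mathbf o)$.

Constants $c,C,c_0$ depend only on $\kappa$ unless indicated otherwise. An event holds *with overwhelming probability* (w.o.p.) if, for every $D$, it fails with probability at most $N^{-D}$ for large $N$, uniformly in $\Sigma$. In both theorems, $\epsilon>0$ is arbitrary, $N\ge N_0(\kappa,\epsilon)$, and
$$N^\epsilon\le n\le c_0N,\qquad k=(n/N)^{1/3}.$$

**Theorem 1 (lower bound).** *For every $\kappa$-regular $\Sigma=I+S$,*
$$d_\Sigma(\mathbf s_n)\le C\,\|S\|\,(\operatorname{tr}S^2)\,k^5,\qquad d_\Sigma(\mathbf r_n)\le C\,(\operatorname{tr}S^2)\,k^3.$$

**Theorem 2 (tests).** *Let $S$ be uniformly subcritical, of rank at most $c_0N$. Put*
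$$T=\frac{p_n^2-p_{\lfloor n/2\rfloor}^2}{p_{\lfloor n/2\rfloor}^2-p_{\lfloor n/4\rfloor}^2},\qquad V=\frac{\lambda_{\lfloor n/2\rfloor}}{\lambda_n},$$
*and let $T_0,V_0$ be their values at the MP classical locations defined in Section III.A.*

1. *The event $T<T_0-N^{\epsilon/2}/n$ fails w.o.p. under pure noise. It holds w.o.p. if $(\operatorname{tr}S^3)k^5\ge N^\epsilon$.*
2. *The event $V>V_0+N^{\epsilon/2}k^2/n$ fails w.o.p. under pure noise. It holds w.o.p. if $(\operatorname{tr}S^2)k^3\ge N^\epsilon$.*

For $R$ spikes of strength $\theta$, both $\|S\|\operatorname{tr}S^2$ and $\operatorname{tr}S^3$ equal $R\theta^3$. This gives the table in the introduction.

**Corollary.** *If $n=o(N^{2/5})$, then $d_\Sigma(\mathbf s_n)\to0$ uniformly over $\kappa$-regular populations. For $\lfloor c_0N\rfloor$ spikes of fixed, uniformly subcritical strength $\theta>0$, one has $d_\Sigma(\mathbf s_n)\to1$ whenever $n\ge N^{2/5+\epsilon}$.*

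Indeed, $\|S\|\operatorname{tr}S^2\le CN$ and $Nk^5=(n/N^{2/5})^{5/3}$. Values of $n$ outside the range of the theorems are covered because $\mathbf s_n$ is a function of $\mathbf s_{n+1}$.

## III. From eigenvalue transport to detection

### A. Generalities

Near $x_+$, the deformed MP density is $\varrho(\lambda)=\operatorname{Im}\zeta(\lambda)/\pi$. Here $\zeta(\lambda)$ is the solution of $x(\zeta)=\lambda$ near $\zeta_*$ in the upper half-plane. The classical locations $\gamma_j$ are defined by $P\int_{\gamma_j}^{x_+}\varrho=j-\frac12$.

For a regular population, (1) gives $\zeta_*\ge a_1-\zeta_*\ge\kappa$. So $x$ is bounded and holomorphic on a fixed disc about $\zeta_*$, and $x''(\zeta_*)\ge2/\zeta_*^3\ge c$. In the holomorphic coordinate $\sqrt{x(\zeta)-x_+}$, one sees that $\varrho(x_+-e)/\sqrt e$ is holomorphic and of order one for $|e|\le c$. Integrating and inverting, we get
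$$\gamma_j=\Gamma\big(((j-\tfrac12)/P)^{2/3}\big),\qquad j\le cN,\tag{2}$$
where $\Gamma$ is holomorphic on a fixed disc, $\Gamma(0)=x_+$, and $-\Gamma'\asymp1$ at real points. This construction depends holomorphically on small perturbations of the function $x$.

In particular, no other edge lies within distance $c$ of $x_+$. The rigidity theorem of Knowles and Yin [12, Theorem 3.14] therefore applies: for every $\xi>0$, w.o.p.,
$$|\lambda_j-\gamma_j|\le N^{-2/3+\xi}j^{-1/3}\qquad\text{for all }j\le cN.\tag{3}$$
For $n\ge N^\epsilon$ it follows that, w.o.p.,
$$\lambda_1-\lambda_n\le Ck^2,\qquad \lambda_1-\lambda_j\ge c(j/N)^{2/3}\quad(n\le j\le N).\tag{4}$$
For $j>cN$, the second inequality follows by monotonicity.

We also use the Wishart density of $(\lambda,u)$ with respect to Lebesgue and Haar measure, which is proportional to
$$\prod_{i<j}(\lambda_i-\lambda_j)\prod_i\lambda_i^{(P-N-1)/2}\exp\Big(-\frac P2\sum_i\lambda_i\,u_i^TAu_i\Big).\tag{5}$$

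### B. Integrating over the infrared eigenvectors

Let $\delta>0$ be a small constant and $M=\lfloor\delta N\rfloor$. Let $E$ be the span of $u_1,\dots,u_M$, and $A_E$ the compression of $A$ to $E$. The first lemma, proved in Appendix A, says that $A_E$ is nearly scalar.

**Lemma 1.** *For regular $\Sigma$ there is a number $\bar a$ such that $\|A_E-\bar a\|\le C\sqrt\delta$ w.o.p., with $C$ independent of $\delta$.*

The second, proved in Appendix B, bounds a third cumulant in a weakly coupled orthogonal integral.

**Lemma 2.** *Let $B$ be a symmetric $M\times M$ matrix with $\|B\|\le1$, and put $\beta=M^{-1}\operatorname{tr}B^2$. Let $\Lambda$ be diagonal with $\|\Lambda\|\le10^{-3}$. Let $Y=U^TBU$, where $U\in O(M)$ has density proportional to $\exp(\frac M2\operatorname{tr}\Lambda Y)$. For large $M$, $i\ne j$ and diagonal $D$,*
$$\mathbb EY_{ij}^2\le\frac{C\beta}M,\qquad |\operatorname{Cov}(Y_{ij}^2,\operatorname{tr}DY)|\le\frac{C\beta}{M^2}(\operatorname{tr}D^2)^{1/2}.$$

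Let $\langle\cdot\rangle$ be the average over orthonormal bases of $E$ with weight $\exp(-\frac P2\sum_{i\le M}\lambda_iu_i^TAu_i)$, and let $\mathcal Z(\lambda)$ be its normalization. By (5), this is the conditional expectation given all eigenvalues and $u_{M+1},\dots,u_N$. Define
$$w_i=\langle u_i^TAu_i\rangle,\qquad F_{ij}=-P\,\langle(u_i^TAu_j)^2\rangle\quad(i\ne j).$$
The $w_i$ are conditional versions of the overlaps studied by Ledoit and Péché [19].

For fixed $E$, these formulas define smooth functions of $(\lambda_1,\dots,\lambda_M)$ on all of $\mathbb R^M$. Integrating $u_i^TAu_j$ by parts along the rotations of the pair $(u_i,u_j)$ gives
$$w_i-w_j=(\lambda_i-\lambda_j)F_{ij}.\tag{6}$$

**Proposition.** *One can fix $\delta=\delta(\kappa)$ so that the following holds. Let $\Sigma=\sigma I+S$ be $\kappa$-regular, with $\sigma\ge\kappa$. Put $\alpha_2=N^{-1}\operatorname{tr}S^2$ and $\alpha_3=\|S\|\alpha_2$. Then w.o.p., for all distinct $i,j,l\le M$,*
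$$|F_{il}|\le C\alpha_2,\qquad |\nabla_\lambda F_{il}|\le C\alpha_3,\qquad |F_{il}-F_{jl}|\le C\alpha_3|\lambda_i-\lambda_j|.\tag{7}$$
*With $CN^4$ in place of $C$, these bounds always hold.*

*Proof.* Write $A_E=M^{-1}\operatorname{tr}A_E+\omega B$ with $\omega\ge0$ and $\|B\|=1$. Since $A-\sigma^{-1}I=-\sigma^{-1}AS$, we have
$$\omega\le C\|S\|,\qquad \omega^2\operatorname{tr}B^2\le CN\alpha_2.$$
The average $\langle\cdot\rangle$ is the one in Lemma 2, with $\Lambda_{ii}=P\omega(x_+-\lambda_i)/M$.

By (3), w.o.p. $(\lambda_i)_{i\le M}$ lies in the cube $\max_i|\lambda_i-x_+|\le C\delta^{2/3}$. By Lemma 1, w.o.p. $\omega\le C\sqrt\delta$. On the whole cube we then have
$$\|\Lambda\|\le C\delta^{-1}\delta^{1/2}\delta^{2/3}=C\delta^{1/6},$$
with $C$ independent of $\delta$. Fix $\delta$ so that this is at most $10^{-3}$.

Now $F_{il}=-P\omega^2\langle Y_{il}^2\rangle$, and the derivative of $\langle Y_{il}^2\rangle$ with respect to $\Lambda$ in the direction $D$ is $\frac M2\operatorname{Cov}(Y_{il}^2,\operatorname{tr}DY)$. Lemma 2 gives $|F_{il}|\le C\omega^2\beta$ and $|\nabla F_{il}|\le C\omega^3\beta$ throughout the cube, which proves the first two bounds. Exchanging $\lambda_i$ and $\lambda_j$ preserves the cube and turns $F_{il}$ into $F_{jl}$. This proves the third.

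On all of $\mathbb R^M$ we have $|F_{il}|\le P\omega^2$ and $|\partial_jF_{il}|\le P^2\omega^3$, which gives the last assertion. ∎

### C. Proof of the lower bound

Take $c_0\le\delta/2$. Let $f$ be a smooth, compactly supported function of $\mathbf s_n$ or of $\mathbf r_n$, with $|f|\le1$. It suffices to compare its expectations under $\Sigma$ and under noise.

*Step 1: interpolation.* With $\sigma_1=\|\Sigma\|$, put
$$\Sigma_\eta=(1-\eta)\sigma_1I+\eta\Sigma,\qquad 0\le\eta\le1.$$
At $\eta=0$ both observations have their pure-noise laws. Each $\Sigma_\eta$ is $\kappa$-regular, because $a_1$ is unchanged and $\zeta_*$ can only decrease. The Proposition applies to $\Sigma_\eta$ with $\eta S$ in place of $S$. Until the end of the proof, all quantities refer to $\Sigma_\eta$.

Keep $Z$ fixed and let a dot denote $d/d\eta$. First-order perturbation theory gives
$$\dot\lambda_i=\lambda_i\,u_i^T\dot\Sigma_\eta\Sigma_\eta^{-1}u_i=\frac{\lambda_i}\eta\,(1-\sigma_1u_i^TAu_i).$$
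We may differentiate under the expectation. Indeed, $\sum_i\lambda_i|\partial_if|\le C_f\lambda_1/(\lambda_1-\lambda_n)$, which is integrable uniformly in $\eta$ by (5). Conditioning then replaces $u_i^TAu_i$ by $w_i$.

Scale invariance gives $\sum_i\lambda_i\partial_if=0$. The observation $\mathbf s_n$ is also invariant under a common translation of the $\lambda_i^{-1}$, so in that case $\sum_i\lambda_i^2\partial_if=0$ as well. Using these identities and (6), we obtain
$$\frac d{d\eta}\mathbb Ef=-\frac{\sigma_1}\eta\,\mathbb E\sum_{i<n}b_i\,\partial_if,\qquad b_i=\lambda_i(\lambda_i-\lambda_n)h_i,\tag{8}$$
where
$$h_i=F_{in}-F_{1n}\ \text{ for }\mathbf s_n,\qquad h_i=F_{in}\ \text{ for }\mathbf r_n.$$
Set $b_j=0$ for $j\ge n$.

*Step 2: integration by parts.* Condition on $\lambda_n,\dots,\lambda_N$ and $u_{M+1},\dots,u_N$. The remaining eigenvalues have a density $e^{-W}$ on the chamber $\lambda_1>\dots>\lambda_{n-1}>\lambda_n$, where, up to a constant,
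$$W=-\sum_{i<n,\ j>i}\ln(\lambda_i-\lambda_j)-\frac{P-N-1}2\sum_{i<n}\ln\lambda_i-\ln\mathcal Z(\lambda).$$
Write $\mathcal Db=\operatorname{div}b-b\cdot\nabla W$. By (6), $b_i-b_j$ is divisible by $\lambda_i-\lambda_j$ for $i,j\le n$, so $\mathcal Db$ is smooth up to the walls. The density vanishes on the walls and decays exponentially. There are thus no boundary terms, and
$$|\mathbb E\,b\cdot\nabla f|=|\mathbb E\,f\,\mathcal Db|\le\big(\mathbb E(\mathcal Db)^2\big)^{1/2}.\tag{9}$$
Combining $\mathbb E(\mathcal Db)^2=-\mathbb E\,b\cdot\nabla\mathcal Db$ with $\mathbb E\,\mathcal D((b\cdot\nabla)b)=0$ gives the classical identity
$$\mathbb E(\mathcal Db)^2=\mathbb E\Big[\sum_{i,j<n}\partial_ib_j\,\partial_jb_i+b^T(\nabla^2W)b\Big].$$
As the logarithm of a Laplace transform, $\ln\mathcal Z$ is convex. Its contribution is therefore nonpositive, and $\mathbb E(\mathcal Db)^2\le\mathbb E\mathcal Q$, where
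$$\mathcal Q=\sum_{i<n}|\nabla b_i|^2+\sum_{i<n,\ j>i}\Big(\frac{b_i-b_j}{\lambda_i-\lambda_j}\Big)^2+\frac P2\sum_{i<n}\frac{b_i^2}{\lambda_i^2}.\tag{10}$$

*Step 3: the size of $\mathcal Q$.* Put $\ell=\lambda_1-\lambda_n$. Let $\Delta=\alpha_3k^2$ for $\mathbf s_n$ and $\Delta=\alpha_2$ for $\mathbf r_n$. By (4) and (7), w.o.p.,
$$|h_i|+\ell|\nabla h_i|+\ell\,\frac{|h_i-h_j|}{|\lambda_i-\lambda_j|}\le C\Delta\qquad(i\ne j,\ \ i,j<n).$$
The first sum in (10) is then at most $Cn\Delta^2$. In the second, the pairs with $j\le n$ contribute at most $Cn^2\Delta^2$. For $j>n$, we use
$$\frac{\lambda_i-\lambda_n}{\lambda_i-\lambda_j}\le\frac{\ell}{\lambda_1-\lambda_j}\le C(n/j)^{2/3}.$$
These pairs contribute at most $Cn\Delta^2\sum_{j>n}(n/j)^{4/3}\le Cn^2\Delta^2$. The last term of (10) is at most $CNnk^4\Delta^2=Cn^2k\Delta^2$.

On the exceptional event, the last assertion of the Proposition gives $\mathcal Q\le N^C(1+\lambda_1)^C\Delta^2$. All moments of $\lambda_1$ are bounded, so this event contributes negligibly by Cauchy–Schwarz. Hence $\mathbb E\mathcal Q\le Cn^2\Delta^2$.

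By (8) and (9), $|d\,\mathbb Ef/d\eta|\le Cn\Delta/\eta$. Since $\Delta$ is at most $\eta^2$ times its value at $\eta=1$, we can integrate over $[0,1]$. With $n=Nk^3$, this proves Theorem 1. ∎

### D. Reaching the threshold

We prove Theorem 2 by computing how the signal moves the classical locations. The statistics are scale invariant, so we rescale $\Sigma$ to have $\operatorname{tr}A=N$.

Let $\theta_\mu$ be the eigenvalues of $S$, put $d_\mu=\theta_\mu/(1+\theta_\mu)\asymp\theta_\mu$, and denote averages over $\mu$ by a bar. Then
$$e_\mu:=1-a_\mu=\frac{d_\mu-\bar d}{1-\bar d}\le d_\mu .$$
All $a_\mu$ thus exceed $\zeta_0=1/(1+\sqrt q)$ by a constant. The rank assumption and Hölder's inequality give
$$\bar d^{\,2}\le c_0\overline{d^2},\qquad \bar d^{\,3}\le c_0^2\,\overline{d^3},\qquad \big(\overline{d^2}\big)^2\le c_0\overline{d^3}.\tag{11}$$
In particular, $v:=\overline{e^2}\asymp N^{-1}\operatorname{tr}S^2$, and $v\le Cc_0$.

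Let $x_0$ be the function $x$ for pure noise. Since $\bar e=0$,
$$g(\zeta):=x(\zeta)-x_0(\zeta)=\frac1P\sum_\mu\int_{a_\mu}^1\frac{da}{(a-\zeta)^2}=O(v)$$
on a fixed disc about $\zeta_0$. The function $\Gamma$ of (2) associated with $x_0+zg$ is bounded and holomorphic in $z$ for $|z|\le c/v$. By Cauchy's estimates, its first-order expansion in $z$ is accurate at $z=1$ up to $O(v^2)$, in the $C^2$ norm.

At fixed $\lambda$, the first variation of $\zeta(\lambda)$ is $-g/x_0'$. The mass above $\lambda$ therefore varies by $\pi^{-1}\operatorname{Im}\int_{\zeta_0}^{\zeta}g$. Dividing by the density, a quantile moves to first order by
$$\frac{\operatorname{Im}\int_{\zeta_0}^\zeta g}{\operatorname{Im}\zeta}=\frac1P\sum_\mu\int_{a_\mu}^1\frac{da}{|a-\zeta|^2}.$$
With $y=1/\lambda$, the equation $x_0(\zeta)=\lambda$ reads $\zeta^2-(1+(1-q)y)\zeta+y=0$. Hence
$$|a-\zeta|^2=D_a(y):=(1-a+qa)y-a(1-a),$$
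which is of order one near the edge. The inverse classical locations for $\Sigma$ are therefore the images of those for noise under a map
$$\Psi(y)=y-\frac1P\sum_\mu\int_{a_\mu}^1\frac{y^2\,da}{D_a(y)}+O(v^2).$$
We have $\Psi'\asymp1$, and differentiation gives
$$\Psi''=-\frac2P\sum_\mu\int_{a_\mu}^1\frac{a^2(1-a)^2}{D_a^3}\,da+O(v^2),\qquad \Big(\frac\Psi y\Big)'=\frac1P\sum_\mu\int_{a_\mu}^1\frac{a(1-a)}{D_a^2}\,da+O(v^2).$$

The first integral has the sign of $e_\mu$ and size $|e_\mu|^3$. The second is nonnegative, of size $e_\mu^2$. Moreover, $(e_\mu)_-\le2\bar d$ and $(e_\mu)_+^3\ge d_\mu^3/4-\bar d^{\,3}$. For small $c_0$, (11) now yields
$$\Psi''\le-\frac cN\operatorname{tr}S^3,\qquad (\Psi/y)'\ge\frac cN\operatorname{tr}S^2.\tag{12}$$

The three locations entering $T$ are at mutual distances of order $k^2$. By (12), the signal lowers the classical value of $T$ by at least $c(\operatorname{tr}S^3)k^5/n$. It raises the classical value of $V$ by at least $c(\operatorname{tr}S^2)k^3\cdot k^2/n$.

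Under either hypothesis, (3) with $\xi=\epsilon/4$ shows that w.o.p. $T$ and $V$ differ from their classical values by at most $CN^{\epsilon/4}/n$ and $CN^{\epsilon/4}k^2/n$, respectively. Theorem 2 follows. ∎

## IV. Concluding remarks and open issues

For Gaussian data and $R$ equal spikes, under the assumptions of Section II.C, the conclusions are as follows.

1. The input of the dimensionless IR flow has detection threshold $\theta\approx R^{-1/3}k^{-5/3}$, up to a factor $N^\epsilon$. The optimal exponents are reached by $T$, which involves only integrals of $\dim_\tau(u_2)$.
2. Retaining the mass improves the threshold to $R^{-1/2}k^{-3/2}$. No scale-invariant use of the same eigenvalues does better.
3. The flow over the last $o(N^{2/5})$ modes has asymptotically the same law as for noise, even for a signal of extensive rank.
4. By (12), the map from noise momenta to signal momenta is concave in $p^2$. For the classical locations, the effective dimension $d\ln L/d\ln p$ therefore increases at fixed $L$, in the direction reported in [5, 6].

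The lower bounds concern $\mathbf s_n$ and $\mathbf r_n$ only. A window fixed in absolute units, such as $2.5<\lambda<3.4$ in the simulations of [4], also uses knowledge of the noise variance. Likewise, a smoothing of the whole spectrum may bring in ultraviolet information. Theorem 1 does not limit what such additional information can achieve.

We have not shown that the symmetry-breaking criterion of [4] itself reaches the threshold. It also remains to remove the factor $N^\epsilon$ from Theorem 2, to treat non-Gaussian data, and to decide whether $\operatorname{tr}|S|^3$ can replace $\|S\|\operatorname{tr}S^2$ when the spikes have very different strengths.

## Appendix A: Proof of Lemma 1

We show that deviations of $u_1^TAu_1$ are exponentially rare, and then that $u_1$ reaches every direction of $E$ at a small exponential cost. Here $c,C$ do not depend on $\delta$. We take $\Sigma$ diagonal and rescale it so that $\zeta_*=1$.

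*Step 1: the leading eigenvector.* Let $\nu$ be the probability measure on the unit sphere with density proportional to
$$\exp\Big(-\frac P2\big[x_+u^TAu+\ln u^T\Sigma u\big]\Big).$$
We claim that, for large $N$ and every Borel set $\mathcal B$,
$$\mathbb P(u_1\in\mathcal B,\ |\lambda_1-x_+|\le\delta)\le e^{C\delta N}\nu(\mathcal B).\tag{A1}$$

The compression $A_u$ of $A$ to $u^\perp$ has determinant $\det A\cdot u^T\Sigma u$. Integrating out the other variables in (5), the density of $(\lambda_1,u_1)$ at $(\lambda,u)$ is proportional to
$$\lambda^{(P-N-1)/2}e^{-P\lambda u^TAu/2}(u^T\Sigma u)^{-(P-1)/2}\,G(\lambda,u),\qquad G=\mathbb E\big[\det(\lambda-\mathcal C_u)\mathbf 1_{\mathcal C_u<\lambda}\big].$$
Here $P\mathcal C_u$ is a Wishart matrix on $u^\perp$ with $P-1$ samples and covariance $A_u^{-1}=\Sigma-\Sigma uu^T\Sigma/(u^T\Sigma u)$. It arises by removing one sample and lowering the population by rank one. By interlacing, it can be coupled with a copy of $\mathcal C$ so that $\lambda_{j+2}(\mathcal C)\le\lambda_j(\mathcal C_u)\le\lambda_j(\mathcal C)$, missing eigenvalues being zero.

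Put $\psi(y)=\ln\max(x_++2\delta-y,\delta)$ for $y\ge0$, and $\mathcal L=\operatorname{tr}\psi(\mathcal C)$. As $\psi$ is bounded and monotone, $|\operatorname{tr}\psi(\mathcal C_u)-\mathcal L|\le C_\delta$. Also, $\mathcal L$ is a $C_\delta$-Lipschitz function of $Z$, and $\lambda_1(\mathcal C)\le x_++\delta$ w.o.p. Gaussian concentration gives, uniformly in $u$,
$$G\le C_\delta e^{\mathbb E\mathcal L}\ \text{ for }\lambda\le x_++\delta,\qquad G\ge c_\delta e^{\mathbb E\mathcal L}\ \text{ for }\lambda\ge x_++2\delta.$$
Divide the probability in (A1) by $\mathbb P(2\delta\le\lambda_1-x_+\le3\delta)$, which is at most one. Replacing $\lambda$ by $x_+$ in the explicit factors costs $e^{C\delta N}$, and (A1) follows.

*Step 2: concentration under $\nu$.* Put $t_\mu=1/(a_\mu-1)\asymp1$. Then $P^{-1}\sum t_\mu^2=1$ and $x_+=P^{-1}\sum(t_\mu+t_\mu^2)$. The numbers $v_\mu=(t_\mu+t_\mu^2)/(Px_+)$ sum to one and satisfy
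$$v_\mu^{-1}=Px_+(a_\mu-2+a_\mu^{-1}).$$
Let $\nu_0$ have density proportional to $\exp(-\frac12\sum u_\mu^2/v_\mu)$ on the sphere. Then
$$d\nu\propto e^{P\phi(r)/2}\,d\nu_0,\qquad r=x_+u^T\Sigma u,\qquad \phi(r)=r-1-\ln r\ge0,$$
and $r$ ranges over a fixed compact subset of $(0,\infty)$.

Let $X_\mu=\sqrt{v_\mu}\,z_\mu$, with independent standard Gaussians $z_\mu$. The shell $\big||X|^2-1\big|\le N^{-1/3}$ has probability at least $1/2$. Conditionally on it, the law of $u=X/|X|$ has density $e^{O(N^{2/3})}$ with respect to $\nu_0$. On the shell,
$$\frac1P\sum t_\mu^2(z_\mu^2-1)=r-1+o(1),\qquad \frac1P\sum t_\mu(z_\mu^2-1)=1-r+o(1).$$
Apply the exponential Markov inequality to $\frac12\sum(\chi t_\mu-\chi't_\mu^2)(z_\mu^2-1)$. An interval of length $1/N$ about a value $r$ has $\nu_0$-probability at most $e^{-PJ/2+o(N)}$, where
$$J=(1-r)(\chi+\chi')-\frac1P\sum_\mu\phi(1-\chi t_\mu+\chi't_\mu^2).$$
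We use three choices of $\chi,\chi'$.

- For $r>1$, take $\chi=1-r$ and $\chi'=0$. Since $\phi(1+y)\le y^2/2$ for $y\ge0$, we get $J\ge(r-1)^2/2>\phi(r)$.
- For $r<1$, take $\chi=(1-r)/r$ and $\chi'=\chi^2/2$. The inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ gives $\phi(1-y+y^2/2)\le y^2/2$. Hence $J\ge(1-r)^2/(2r)>\phi(r)$.
- For $r$ near $1$, take $\chi=(1-s)(1-r)$ and $\chi'=s(1-r)$, with $s=1/(1+\max t_\mu)$. Since $0\le1-s-st_\mu\le1-s$, we get $J\ge\big(1-\frac12(1-s)^2\big)(1-r)^2-C|1-r|^3$.

The third choice near $r=1$, and the first two elsewhere by compactness, give $J\ge(1+c)\phi(r)$. Thus $\int e^{(1+c)P\phi/2}d\nu_0\le e^{o(N)}$. Hölder's inequality and $\phi\ge0$ then imply
$$\nu(\mathcal B)\le e^{o(N)}\nu_0(\mathcal B)^{c/(1+c)}.$$
Set $\bar a=\sum a_\mu v_\mu$. Bernstein's inequality for $X^TAX$ finally gives, for fixed $0<b\le C$,
$$\nu(|u^TAu-\bar a|\ge b)\le e^{-cNb^2+o(N)}.\tag{A2}$$

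*Step 3: from one vector to the subspace.* Put $\omega=\|A_E-\bar a\|$, and condition on the eigenvalues and on $u_{M+1},\dots,u_N$. Any two unit vectors of $E$ are exchanged by a reflection $O$ of $E$. The matrix $OA_EO-A_E$ has trace zero, rank at most two and norm at most $2\omega$. Applying $O$ to the basis therefore changes the exponent in (5) by at most $2P\omega(\lambda_1-\lambda_M)$. So the conditional density of $u_1$, relative to the uniform measure on the sphere of $E$, is at least $e^{-2P\omega(\lambda_1-\lambda_M)}$.

Let $u_*$ be a unit eigenvector of $A_E-\bar a$ with eigenvalue $\pm\omega$. The cap $(u\cdot u_*)^2\ge3/4$ has measure at least $e^{-CM}$, and on it $|u^TAu-\bar a|\ge\omega/2$.

The event $\mathcal G=\{|\lambda_1-x_+|\le\delta,\ \lambda_1-\lambda_M\le C\delta^{2/3}\}$ holds w.o.p. Combining the above with (A1) and (A2),
$$\mathbb P(\mathcal G,\ b\le\omega\le2b)\le\exp\big\{N(C\delta+Cb\delta^{2/3}-cb^2)+o(N)\big\}.$$
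This is exponentially small once $b$ exceeds a large constant times $\sqrt\delta$. Since $\omega\le C$, a finite dyadic sum completes the proof. ∎

## Appendix B: Proof of Lemma 2

Multiplying $U$ on the left by the reflection in an eigenvector of $B$ does not change $Y$, so we may work on $SO(M)$. For the Hilbert–Schmidt metric, its Ricci curvature is $(M-2)/4$. The Hessian of $H=\frac M2\operatorname{tr}\Lambda Y$ has norm at most $2M\|\Lambda\|$. The Bakry–Émery criterion [20, Section 4.4] gives a Poincaré inequality with constant $C/M$. Applying it also to $(f-\mathbb Ef)^2$, we get
$$\|f-\mathbb Ef\|_4\le CM^{-1/2}\|\nabla f\|_4.\tag{B1}$$

*Step 1: words.* A word $Q$ of length $d$ is a product of $d$ factors, each equal to $Y$ or to a deterministic diagonal matrix of norm at most one. Thus $\|Q\|\le1$. The law of $Y$ is invariant under conjugation by diagonal sign matrices, so off-diagonal entries of $Q$ have mean zero.

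Let $e_l$ be the coordinate vectors and $v$ a unit eigenvector of $B$. The function $v^TUQe_l$ is $C(d+1)$-Lipschitz. It has mean zero, because reversing $v$ and one other eigenvector changes its sign and preserves $Y$. By (B1), its $L^4$ norm is at most $C(d+1)M^{-1/2}$. Expanding in the eigenbasis of $B$ gives
$$\big\||YQe_l|\big\|_4\le C(d+1)\sqrt\beta.$$

The gradient of an entry $Q_{lm}$ has norm at most $\sum_{Q=Q_1YQ_2}(|YQ_1^Te_l|+|YQ_2e_m|)$. That of $\overline{\operatorname{tr}}\,Q:=M^{-1}\operatorname{tr}Q$ has norm at most $2dM^{-1/2}$. Normalize $\operatorname{tr}D^2=1$ and put $h=\operatorname{tr}DY-\mathbb E\operatorname{tr}DY$, so that $|\nabla h|^2\le4\sum_lD_{ll}^2|Ye_l|^2$. Then (B1) yields
$$\|Q_{lm}-\mathbb EQ_{lm}\|_4\le C(d+1)^2\sqrt{\beta/M},\qquad \|\overline{\operatorname{tr}}\,Q-\mathbb E\,\overline{\operatorname{tr}}\,Q\|_4\le\frac{Cd}M,\qquad \|h\|_4\le C\sqrt{\beta/M}.\tag{B2}$$
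This proves the first assertion. It also shows that $\Phi=Y_{ij}h$ satisfies $\|\Phi\|_2\le C\beta/M$.

*Step 2: the Schwinger–Dyson equation.* Put $K(Q)=\mathbb E[Q_{ji}\Phi]$. The covariance to be bounded is $K(Y)$.

Let $\partial_l$ be the derivative along $U\mapsto Ue^{s\Omega_l}$, with $\Omega_l=e_le_j^T-e_je_l^T$. Then $\partial_lY=[Y,\Omega_l]$, and invariance of Haar measure gives
$$\sum_l\mathbb E\big[\partial_l(Q_{li}\Phi)+Q_{li}\Phi\,\partial_lH\big]=0.\tag{B3}$$
Direct computation gives
$$
\begin{aligned}
\sum_l\partial_lQ_{li}&=\sum_{Q=Q_1YQ_2}\Big[\operatorname{tr}(Q_1Y)(Q_2)_{ji}-\operatorname{tr}(Q_1)(YQ_2)_{ji}+([Q_1^T,Y]Q_2)_{ji}\Big],\\
\sum_lQ_{li}\,\partial_lH&=M([\Lambda,Y]Q)_{ji},\\
\sum_lQ_{li}\,\partial_l\Phi&=h\big[(YQ)_{ii}-Y_{ij}Q_{ji}-Q_{ii}Y_{jj}\big]+2Y_{ij}([D,Y]Q)_{ji}.
\end{aligned}
$$

Let $d\ge1$ and divide (B3) by $M$. The commutator terms in the first line contribute $O(d\beta/M^2)$, by the bound on $\Phi$. By (B2), replacing the normalized traces by their means costs $O(d^2\beta/M^2)$.

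Each of the two products in the third line has a centered factor, so its expectation is a covariance. By (B2) and the boundedness of the entries, it contributes $O(d^2\beta/M^2)$. We obtain
$$\sum_{Q=Q_1YQ_2}\Big[\mathbb E\,\overline{\operatorname{tr}}(Q_1Y)\,K(Q_2)-\mathbb E\,\overline{\operatorname{tr}}(Q_1)\,K(YQ_2)\Big]+K(\Lambda YQ)-K(Y\Lambda Q)=O\Big(\frac{d^2\beta}{M^2}\Big).\tag{B4}$$

*Step 3: closing the hierarchy.* Let $K_d$ be the supremum of $|K(Q)|$ over words of length $d$, so that $K_0=0$. If $Q$ begins with a diagonal factor, then $|K(Q)|\le K_{d-1}$. If it begins with $Y$, the decomposition with $Q_1=I$ produces the term $-K(Q)$ in (B4). The rest of the sum contains at most two words of each smaller length. In both cases,
$$K_d\le2\sum_{r<d}K_r+2\cdot10^{-3}K_{d+2}+Cd^2\beta/M^2.$$
The quantity $K_*=\sup_d8^{-d}K_d$ is finite and satisfies
$$K_*\le\Big(\frac27+\frac{128}{1000}\Big)K_*+\frac{C\beta}{M^2}.$$
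Hence $|K(Y)|\le8K_*\le C\beta/M^2$. ∎
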